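# The optimal rate for estimating the gradient of a function defined as a minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of $\ell(x)=\min_z\mathcal L(z,x)$ is usually estimated by running a solver in $z$ and applying the envelope formula, automatic differentiation or implicit differentiation. The last two are super-efficient when the loss is fixed and the number $t$ of iterations tends to infinity. We determine what can be achieved for a given $t$, uniformly in the conditioning. For $x\in\mathbb R^n$ and convex inner problems with a Lipschitz Hessian and a Lipschitz minimizer, the minimax error after $t$ rounds of gradient and Hessian-vector queries is $\min(t^{-1},n^{1/6}t^{-4/3})$, up to logarithms. The lower bound covers all randomized algorithms. The upper bound needs one query per round when $t$ is polynomially large in $n$, and polynomially many queries per round in general. No estimator that evaluates $\mathcal L$ only at the given $x$ improves on the rate $t^{-1}$ of the envelope formula, so automatic and implicit differentiation are suboptimal even for $n=1$. The optimal rate is attained by a new estimator, which trains the iterate and its Jacobian together. We also treat smoother losses, stochastic gradients, and the optimization of $\ell$.

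## 1 Introduction

Dictionary learning, Wasserstein barycenters and two-player games all lead to objectives of the form
$$\ell(x)=\min_z\mathcal L(z,x),\qquad z\in\mathbb R^m,\ x\in\mathbb R^n .$$
The gradient of $\ell$ is $g^*=\nabla_x\mathcal L(z^*(x),x)$, where $z^*(x)$ is the minimizer. A solver only provides an approximation $z_t$, and the usual estimators read
$$g=\nabla_x\mathcal L(z_t,x)+J\,\nabla_z\mathcal L(z_t,x).\tag{1}$$

The **analytic** estimator $g^1$ takes $J=0$.

The **automatic** estimator $g^2$ takes $J=\partial z_t/\partial x$.

The **implicit** estimator $g^3$ takes $J=-\nabla_{xz}\mathcal L\,[\nabla_{zz}\mathcal L]^{-1}$, evaluated at $(z_t,x)$.

Ablin, Peyré and Moreau (2020) asked which of them should be preferred. For strongly convex losses and one degenerate family, they showed that the errors of $g^2$ and $g^3$ are at most roughly the square of that of $g^1$. Their comparison is asymptotic, and they left its non-asymptotic version open. The difference matters on ill-conditioned problems. There, $t$ accelerated steps give $\ell(x)$ within $O(t^{-2})$, whereas $g^1$ only gives $g^*$ within $O(t^{-1})$.

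Later work has studied particular estimators. Scieur et al. (2022) and Mehmood, Knoll and Ochs (2026) describe the transient growth of the Jacobian error. Mehmood and Ochs (2021) estimate $g^*$ through a dual problem, with rates under strong convexity conditions. Bolte, Pauwels and Traoré (2026) extend the analytic formula to nonsmooth problems. Lower bounds exist for bi-level optimization with a strongly convex inner problem (Ji and Liang, 2023) and for differentiation from noisy values (Lam, Li and Zhang, 2021). We know of no earlier minimax theory for the estimation of $g^*$.

**Contribution.** We compare all estimators, and obtain the following worst-case errors (Theorem 1).

| Task | Error after $t$ rounds |
|---|---|
| Value $\ell(x)$ (classical) | $O(t^{-2})$ |
| One directional derivative | $\Theta(t^{-4/3})$ |
| Gradient, by the best estimator that only queries at $x$ | $\Theta(t^{-1})$ |
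| Gradient, by the best estimator | $\widetilde\Theta\big(\min(t^{-1},\,n^{1/6}t^{-4/3})\big)$ |

The third line includes $g^1,g^2,g^3$. Thus the super-efficiency of $g^2$ and $g^3$ is not uniform in the conditioning. Up to logarithms, a uniform gain over $g^1$ is possible exactly when $n\ll t^2$, and it requires finite perturbations of $x$. At high accuracy, a gradient costs about $n^{1/8}$ times as much as a directional derivative. For an explicit program, reverse-mode differentiation makes this ratio a constant (Griewank and Walther, 2008).

Section 3 constructs the optimal estimator. Section 4 proves the lower bounds, including for smoother losses and stochastic gradients. Section 5 derives the optimal rate for min-min and max-min problems.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_V$ for the orthogonal projection on $V$. For a symmetric $H$, we set $H[\zeta]=\langle\zeta,H\zeta\rangle$. The positive constants $c,C$ are universal, except that they may depend on the smoothness order $k$ when it appears. We fix a smooth even function $\kappa:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

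Short proofs are given in the text. The others are sketched there and given in full in the appendix.

## 2 Setting and main result

Let $K=K_z\times K_x$, where $K_z=\{|z|\le2\}$ and $K_x=\{|x|\le1\}$. The class $\mathcal F_n$ consists of the losses, in any dimension $m$, that satisfy the following assumptions.

**H1:** $\mathcal L$ is $C^2$ on $K$ and convex in $z$. Its full Hessian $\nabla^2\mathcal L$ is $1$-Lipschitz and has norm at most $1$.

**H2:** For each $x\in K_x$, $\mathcal L(\cdot,x)$ has a unique minimizer $z^*(x)$ on $K_z$, and $|z^*(x)|\le1$. The map $z^*$ is differentiable, and its Jacobian $J^*\in\mathbb R^{n\times m}$ has norm at most $1$.

These are the assumptions of Ablin et al. with normalized constants, together with convexity and Lipschitz continuity of the block $\nabla_{xx}\mathcal L$. No lower bound on $\nabla_{zz}\mathcal L$ is imposed. We estimate $g^*=\nabla\ell(0)$.

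A *query* consists of a point $(z,x)\in K$ and a vector $\zeta$. It returns $\mathcal L$, $\nabla\mathcal L$ and $\nabla^2\mathcal L\,\zeta$ at that point. A *$(t,B)$-algorithm* is a possibly randomized procedure making $t$ adaptive rounds of at most $B$ queries each. The usual sequential model is $B=1$. An algorithm is *local* if all its queries have $x=0$.

In the lower bounds we also give the algorithm, after its last round, all derivatives of $\mathcal L$ at all queried points. Hence $g^1$, $g^2$ and $g^3$ are local algorithms for any first-order solver, even if the Hessian in $g^3$ is inverted exactly.

**Theorem 1 (Minimax rate).** *Let $n,t,B\ge1$ and $\nu=\max\big(1,\,n/\log(2Bt)\big)$.*

*(a) For every $(t,B)$-algorithm, there is a loss in $\mathcal F_n$ on which its output $g$ satisfies*
$$\mathbb E|g-g^*|\ge c\,\min\big(t^{-1},\ \nu^{1/6}t^{-4/3}\big).$$
*For a local algorithm, the right-hand side can be replaced by $c/t$.*

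*(b) On $\mathcal F_n$, the analytic estimator has error at most $C/t$ with $t+1$ queries. A directional derivative along any given unit vector can be estimated within $Ct^{-4/3}$ with $2t+2$ queries.*

*(c) If $t\ge n^{19}$ or $B\ge n^6$, there is a $(Ct\log^2(2t),B)$-algorithm whose output $g^4$ satisfies, on all of $\mathcal F_n$,*
$$\big(\mathbb E|g^4-g^*|^2\big)^{1/2}\le C\sqrt{\log(2n)}\;n^{1/6}t^{-4/3}.$$

For $B=n^6$, the bounds match up to logarithms for all $n$ and $t$. For $B=1$, they match when $n\le t^{1/19}$ and when $n\ge t^2$. We have not optimized the exponents $6$ and $19$.

## 3 Convergence speed of the estimators

### 3.1 Analytic estimator and finite differences

The value function is more regular than the envelope formula suggests. The next statement is a version of Wigner's "$2n+1$ rule" (see Gonze, 1995) that needs no invertibility.

**Proposition 2 (Regularity of the value function).** *For $\mathcal L\in\mathcal F_n$,*
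$$\nabla^2\ell(x)[h]=\min_{|d|\le|h|}\nabla^2\mathcal L(z^*(x),x)[(d,h)],\tag{2}$$
*and the minimum is attained at $d=J^*(x)^\top h$. Consequently $\|\nabla^2\ell\|\le2$ and $\nabla^2\ell$ is $3$-Lipschitz.*

*Proof.* The quadratic form is convex in $d$. Differentiating $\nabla_z\mathcal L(z^*(x),x)=0$ shows that $d=J^{*\top}h$ is a critical point, and it is feasible by H2. The value there is $\langle h,(\nabla_{xx}\mathcal L+\nabla_{xz}\mathcal L\,J^{*\top})h\rangle$. This equals $\nabla^2\ell[h]$, as one sees by differentiating the envelope formula. For each feasible $d$, the form is bounded by $2|h|^2$ and is $2\sqrt2|h|^2$-Lipschitz in $x$. Both properties pass to the minimum. ∎

We write $S^*=\nabla^2\ell(0)$ and
$$F(z,x)=\mathcal L(z,x)-\ell(x).$$
This function is nonnegative and has a $4$-Lipschitz Hessian.

We use the following standard fact (Auslender and Teboulle, 2006; Tseng, 2008). For a convex function with $\Lambda$-Lipschitz gradient on a compact convex set, the accelerated projected gradient method has optimality gap at most
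$$C\Lambda|u_0-u^*|^2/T^2\tag{3}$$
after $T$ gradient evaluations, all at feasible points. Here $u_0$ is the starting point and $u^*$ a minimizer.

*Proof of Theorem 1(b).* By (3), $F(z_t,0)\le Ct^{-2}$. Since $F\ge0$ and $\nabla_{xx}F\preceq3I$, a step of length $\varrho\le1/2$ against $\nabla_xF$ gives
$$|g^1-g^*|=|\nabla_xF(z_t,0)|\le F(z_t,0)/\varrho+3\varrho/2 .\tag{4}$$
Take $\varrho=1/(2t)$. For a unit vector $u$, we can compute $\ell(\pm\varrho u)$ within $Ct^{-2}$. By Proposition 2, the central difference then has error at most $C(t^{-2}/\varrho+\varrho^2)$. Take $\varrho=t^{-2/3}/2$. ∎

Applied to each coordinate, central differences need $2n$ solves and give the error bound $C\sqrt n\,t^{-4/3}$. We now improve both the cost and the error. Set
$$\delta=t^{-2/3},\qquad\lambda=n^{1/3}\delta .$$
The target error is $\sqrt\lambda/t$. If $\lambda>1/8$, the analytic estimator already attains it. We therefore assume $\lambda\le1/8$ in the rest of this section.

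### 3.2 Variational estimator

Inner problems at nearby parameters can share most of their work.

**Proposition 3 (Solving nearby problems together).** *Let $1/t\le r\le1/2$ and $|h_1|,\dots,|h_N|\le r$. Let $D$ be a nonempty closed convex subset of $\{d\in(\mathbb R^m)^N:\ |d_j|\le2,\ \sum_jd_j=0\}$. The convex function*
$$\Phi(z,d)=\frac1N\sum_{j=1}^N\mathcal L(z+rd_j,h_j)$$
*can be minimized over $\{|z|\le1\}\times D$, within $Ct^{-2}$, in at most $C\big(t\log^2t+\lceil N/B\rceil\sqrt r\,t\log t\big)$ rounds.*

*Sketch of proof (A.1).* The function $\Phi-\mathcal L(z,0)$ has an $O(r)$-Lipschitz gradient, so it needs to be evaluated only rarely. This is the idea of gradient sliding under Hessian similarity (Lan, 2016; Kovalev et al., 2022). ∎

Let $V\subset\mathbb R^n$ have orthonormal basis $u_1,\dots,u_p$. Using Proposition 3 with $r=\delta$ and $N=3p$, we minimize
$$\frac1{3p}\sum_{j=1}^p\Big[\mathcal L(z,0)+\mathcal L(z+\delta d_j,\delta u_j)+\mathcal L(z-\delta d_j,-\delta u_j)\Big]\tag{5}$$
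over $|z|\le1$ and $|d_j|\le1$. This fits an affine model of $z^*$, as with the affine decision rules of robust optimization (Ben-Tal et al., 2004). From the computed point, put $J=\sum_ju_jd_j^\top$. The **variational** estimator on $V$ is
$$g_V=\Pi_V\big(\nabla_x\mathcal L(z,0)+J\nabla_z\mathcal L(z,0)\big).$$
It has the form (1), but $z$ has been chosen together with $J$.

Define $P:V\to\mathbb R^{m+n}$ by $Pu=(J^\top u,u)$. With $p$ further queries we compute the following operator on $V$:
$$S_V=P^\top\big(\nabla^2\mathcal L(z,0)+C_0\delta I\big)P .$$

**Proposition 4 (Error of the variational estimator).** *For a suitable universal constant $C_0$, the operator $M_V=S_V-\Pi_VS^*\Pi_V$ on $V$ satisfies*
$$M_V\succeq0,\qquad\operatorname{tr}M_V\le Cp\delta,\qquad\langle g_V-g^*,u\rangle^2\le C\delta^3M_V[u]\quad\text{for all }u\in V.$$
*Moreover, $F(z,0)\le C\delta^3$.*

*Sketch of proof (A.2).* Where a nonnegative function is small, its slope can only be large in directions of large curvature. This is a variant of Glaeser's inequality (Glaeser, 1963; Fefferman and Phong, 1978). The objective (5) controls the average curvature of $F$ on the range of $P$. ∎

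Taking $V=\mathbb R^n$ gives an error of at most $C\sqrt n\,t^{-4/3}$. The trace bound says more: the error can only be large on a subspace of small dimension.

### 3.3 Optimal estimator $g^4$

To locate that subspace, we need an estimate of $S^*$.

**Proposition 5 (Estimation of the Hessian).** *Given the variational estimator on $\mathbb R^n$, one further use of Proposition 3, with $r=2\lambda$ and $N\le n^6$, yields a random symmetric matrix $\widehat S$ such that*
$$\mathbb E\|\widehat S-S^*\|\le C\lambda\log(2n).$$

*Sketch of proof (A.3).* We apply Gaussian integration by parts to approximate values of $\ell$, as in zeroth-order Hessian estimation (Balasubramanian and Ghadimi, 2022). The variational estimator supplies a control variate. Clipping prevents the solver errors from concentrating on a few samples. ∎

Start from $V_0=\mathbb R^n$ and $p_0=n$. While $p_i>0$:

1. Compute $g_{V_i}$ and $S_{V_i}$.
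2. Set $p_{i+1}=\lfloor p_i/(2n^{1/3})\rfloor$. Let $V_{i+1}\subset V_i$ be spanned by eigenvectors for the $p_{i+1}$ largest eigenvalues of $S_{V_i}-\Pi_{V_i}\widehat S\Pi_{V_i}$ on $V_i$.
3. Let $E_i$ be the orthogonal complement of $V_{i+1}$ in $V_i$.

Since $n/(2n^{1/3})^3<1$, there are at most three stages. The output is
$$g^4=\sum_i\Pi_{E_i}g_{V_i}.$$

*Proof of Theorem 1(c).* Let $\Delta=\|\widehat S-S^*\|$. By Proposition 4, the $(p_{i+1}+1)$-th largest eigenvalue of $M_{V_i}$ is at most $Cp_i\delta/(p_{i+1}+1)\le C\lambda$. The operator in step 2 is within $\Delta$ of $M_{V_i}$. Weyl's inequality therefore gives $M_{V_i}[u]\le C\lambda+2\Delta$ for every unit vector $u\in E_i$.

The spaces $E_i$ form an orthogonal decomposition of $\mathbb R^n$, so Proposition 4 yields
$$|g^4-g^*|^2\le C\delta^3(\lambda+\Delta).$$
By Proposition 5, the expectation is at most $C\log(2n)\,n^{1/3}t^{-8/3}$.

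We used Proposition 3 at most four times, always with $N\le3n^6$ and $r\le2\lambda$. If $B\ge n^6$, then $\lceil N/B\rceil\le3$. If $t\ge n^{19}$, then $N\sqrt r\le Cn^{37/6}t^{-1/3}\le C$. In both cases the total, including the at most $3n$ Hessian-vector products, is $O(t\log^2t)$ rounds. ∎

## 4 Lower bounds

The hard instances are ill-conditioned quadratics plus a perturbation. The perturbation determines $g^*$ but vanishes near every query.

### 4.1 A direction that the solver cannot reach

Call $(A,b,w)$ *$\mu$-admissible* if, with $\bar z=A^{-1}b$,
$$\mu I\preceq A\preceq I/2,\qquad|\bar z|\le1,\qquad|w|\le12,\qquad\langle w,\bar z\rangle=1.$$

**Proposition 6 (Hidden direction).** *Fix $t$ and $B$. For each $m$ there is a random triple $(A,b,w)$ in dimension $m$, with $b$ deterministic, such that the following holds as $m\to\infty$.*

- *The triple is $(50t^2)^{-1}$-admissible with probability tending to $1$.*
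- *Suppose that a randomized algorithm makes $t$ adaptive rounds of at most $2B$ products $q\mapsto Aq$. Then the projection of $w$ on the span of all these vectors $q$ tends to $0$ in probability.*

*Sketch of proof (B.1).* We take $A$ affine in a Gaussian symmetric matrix. Chebyshev polynomials of this matrix, applied to $b$, play the role of the coordinates in the classical chain construction (Nemirovski and Yudin, 1983). Each round reveals at most one of them. Adaptivity is handled by Gaussian conditioning, as in Simchowitz, El Alaoui and Recht (2018). ∎

### 4.2 Hiding the gradient

Think of $y=\langle w,z\rangle$ and $s=\langle v,x\rangle$, where $v$ is a random unit vector. We switch on a slope $\pm\sigma s$ as $y$ goes from $0$ to $1$. This creates negative curvature of order $\sigma|s|$ in $y$. The term $s^2(y^2-2y)$ compensates for it up to $O(\sigma^2)$, without moving the minimizer.

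To defeat randomized queries, the perturbation must also be flat near the origin, as in Woodworth and Srebro (2016). The difficulty is to flatten it while keeping both convexity and a Lipschitz Hessian.

**Proposition 7 (The perturbation).** *Let $k\ge3$, $0<r\le1$ and $0<\sigma\le\min(2r,1/12)$, with $r^{k-2}\le\sigma^{k-3}$. Put $\mu=r^{k-2}\sigma^2$. For every unit vector $v$ and $\theta\in\{-1,1\}$, there is a smooth function $G_\theta$ on $[-24,24]\times\mathbb R^n$ such that:*

1. *$G_\theta(y,x)=0$ if $|x|\ge r$, and also if $|y|\le\sigma/2$ and $|\langle v,x\rangle|\le\sigma$;*
2. *$\|\nabla^jG_\theta\|\le C$ for $0\le j\le k$;*
3. *$G_\theta+C(\mu y^2+|x|^2)$ is convex;*
4. *$\partial_yG_\theta(1,x)=0$ and $G_{-\theta}(1,x)=G_\theta(1,-x)$ for all $x$, and $\nabla_xG_\theta(1,0)=\theta(\mu/\sigma)v$.*

*Sketch of proof (B.2).* We cut off $s^2(y^2-2y)$ in a square of side $O(\sigma)$. A smoothed kink in $y$, of slope $O(\sigma^2)$, restores convexity. ∎

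We prove the lower bound for all orders of smoothness at once. Let $\mathcal F_n^k\subset\mathcal F_n$ consist of the $C^k$ losses whose derivatives of orders $2,\dots,k$ are bounded by $1$, and whose minimizer $z^*$ is $C^{k-1}$ with derivatives of orders $1,\dots,k-1$ bounded by $1$. Theorem 1(a) follows from the case $k=3$ below.

**Proposition 8 (Lower bound).** *Let $k\ge3$. For every $(t,B)$-algorithm, there is a loss in $\mathcal F_n^k$ such that*
$$\mathbb E|g-g^*|\ge c\,\min\Big(t^{-2+\frac2{k-1}},\ \nu^{\frac12-\frac1k}\,t^{-2+\frac2k}\Big).$$
*For local algorithms, the minimum can be replaced by its first term. The loss can be taken $C^\infty$, jointly convex, and strongly convex in $z$.*

*Proof.* **Parameters.** Set $\mu=24^{-k}t^{-2}$ and
$$\nu_{\max}=\mu^{-\frac2{(k-1)(k-2)}},\qquad\nu'=\min\Big(\nu_{\max},\ \max\Big(\frac14,\frac n{2\log(20Bt)}\Big)\Big).$$
For a local algorithm, take $\nu'=\nu_{\max}$ instead. Let $r=(\nu'\mu)^{1/k}$ and $\sigma=r/\sqrt{\nu'}$, so that $r^{k-2}\sigma^2=\mu$.

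The inequality $\nu'\le\nu_{\max}$ gives $r\le1$ and $r^{k-2}\le\sigma^{k-3}$. The inequality $\nu'\ge1/4$ gives $\sigma\le2r$ and $\sigma\le2\mu^{1/k}\le1/12$. So Proposition 7 applies. The slope
$$\varepsilon=\mu/\sigma=(\nu')^{1/2-1/k}\mu^{1-1/k}$$
equals $\mu^{1-1/(k-1)}$ when $\nu'=\nu_{\max}$. In every case it is at least a constant times the claimed bound.

**Instances.** For a $\mu$-admissible triple and a small constant $c_0$, define
$$\mathcal L_0=\tfrac12A[z]-\langle b,z\rangle+\tfrac18|x|^2,\qquad\mathcal L_\theta=\mathcal L_0+c_0\,G_\theta(\langle w,z\rangle,x).\tag{6}$$
By property 2, we can choose $c_0$ so that the derivatives of the last term, up to order $k$, are at most $1/8$. By property 3, after decreasing $c_0$, the loss $\mathcal L_\theta$ is jointly convex and $\mu/2$-strongly convex in $z$. By property 4, its minimizer is $z^*(x)=\bar z$ for every $x$. Hence $\mathcal L_\theta\in\mathcal F_n^k$ and $g^*=\theta c_0\varepsilon v$.

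**Indistinguishability.** Draw $(A,b,w)$ from Proposition 6. Draw $v$ uniformly on the sphere and $\theta$ uniformly in $\{-1,1\}$, independently. Run the algorithm on $\mathcal L_0$. Each query can be answered with two products by $A$, and the run is independent of $(v,\theta)$.

For $m$ large, with probability at least $0.9$, the triple is $\mu$-admissible and every query has $|\langle w,z\rangle|<\sigma/2$.

With probability at least $0.9$, every query with $|x|\le r$ also has $|\langle v,x\rangle|<\sigma$. This is automatic for a local algorithm. It is also automatic when $\nu'=1/4$, since then $\sigma=2r$. In the remaining case, the spherical cap bound shows that each query fails with probability at most $2e^{-n/(2\nu')}\le1/(10Bt)$.

On the intersection of these two events, property 1 shows that $\mathcal L_1$, $\mathcal L_{-1}$ and $\mathcal L_0$ coincide near every query. The algorithm then makes the same queries on $\mathcal L_{\pm1}$, receives the same derivatives, and returns the same output. Its error, averaged over $\theta$, is at least $c_0\varepsilon$. Some admissible instance therefore has expected error at least $0.8\,c_0\varepsilon$. ∎

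The instances have condition number of order $t^2$, so there is no conflict with asymptotic super-efficiency.

The suboptimality of local estimators persists at every order of smoothness. On $\mathcal F_n^k$, the envelope formula bounds the $k$-th derivative of $\ell$ by a constant. A difference formula with $k$ nodes spaced by $ct^{-2/k}$ then estimates a directional derivative within $Ct^{-2+2/k}$. Already for $n=1$, this is polynomially smaller than the error of any local estimator.

### 4.3 Stochastic gradients in $z$

Suppose that $\mathcal L=\mathbb E_\xi[\mathcal C(\cdot,\cdot,\xi)]$ belongs to $\mathcal F_n$. Assume that each $\mathcal C(\cdot,\cdot,\xi)$ satisfies H1, and that $\mathcal C$ and $\nabla\mathcal C$ have variance at most $1$ at every point. Queries are now answered for $\mathcal C(\cdot,\cdot,\xi)$, with $\xi$ fresh or previously drawn. In the lower bound, the algorithm still receives the derivatives of the exact loss $\mathcal L$ at the end, as do the stochastic estimators of Ablin et al.

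**Proposition 9 (Stochastic rates).** *With $t$ stochastic queries and $B=1$, the worst-case expected error is at least $c\min(t^{-1/4},\nu^{1/6}t^{-1/3})$. It is at least $ct^{-1/4}$ for local algorithms. With $O(t)$ stochastic queries, the analytic estimator has expected error at most $Ct^{-1/4}$, and a directional derivative can be estimated with expected error at most $Ct^{-1/3}$.*

*Proof.* Use (6) with $k=3$, $\mu=24^{-3}t^{-1/2}$, $A=\mu I$ and $b=\mu w$, where $w$ is a uniform unit vector. Define $r$ and $\sigma$ from $\mu$ as before. Obtain $\mathcal C$ by replacing $b$ with $10t\xi b$, where $\xi$ is Bernoulli with mean $1/(10t)$. The variances are at most $40t\mu^2\le1$.

With probability at least $0.9$, all samples vanish. The run on $\frac\mu2|z|^2+\frac18|x|^2$ is independent of $(w,v,\theta)$, so its queries are almost orthogonal to $w$ for large $m$. The indistinguishability argument of Proposition 8 now applies with probability at least $0.7$.

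For the upper bounds, averaged projected SGD gives $\mathbb EF(z_t,x)\le Ct^{-1/2}$ (Nemirovski et al., 2009). Another $t$ samples estimate $\mathcal L$ and $\nabla_x\mathcal L$ at $(z_t,x)$ with expected error at most $t^{-1/2}$. Take $\varrho=t^{-1/4}/2$ in (4), and $\varrho=t^{-1/6}/2$ for central differences. ∎

For fixed $n$ the minimax rate is thus $t^{-1/3}$, and differentiating through SGD does not attain it.

## 5 Optimal rates for min-min and max-min problems

Let $\mathcal G_n\subset\mathcal F_n$ consist of the losses for which $\ell$ is $\frac18$-strongly convex, with a minimizer $x^*$ such that $|x^*|\le1/2$.

**Proposition 10 (Optimization of $\ell$).** *For every $(t,B)$-algorithm returning $\widehat x\in K_x$, there is a jointly convex loss in $\mathcal G_n$ such that*
$$\mathbb E\,\ell(\widehat x)-\ell(x^*)\ge c\,\min\big(t^{-2},\ \nu^{1/3}t^{-8/3}\big).$$
*If $t\ge n^{19}$ or $B\ge n^6$, some $(Ct\log^3(2t),B)$-algorithm has expected gap at most $C\log(2t)\min(t^{-2},n^{1/3}t^{-8/3})$ on all of $\mathcal G_n$. The same bounds hold for maximizing a strongly concave $\ell$, with convex-concave hard instances.*

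*Proof.* In (6) with $k=3$, the value functions $\ell_{\pm1}$ have Hessians between $I/8$ and $3I/8$. They satisfy $\ell_{-1}(x)=\ell_1(-x)$. Their minimizers are therefore opposite, with norms between $c_0\varepsilon$ and $8c_0\varepsilon$, which is at most $1/2$ for small $c_0$. A common output has gap at least $(c_0\varepsilon)^2/16$ on average over $\theta$. We conclude as in Proposition 8.

Section 3 only uses parameters within distance $1/2$ of the base point, so it applies at every $|x|\le1/2$. Run projected gradient descent on this ball with step $1/2$. Use $g^4$ if $n\le t^2$ and $g^1$ otherwise. Since $I/8\preceq\nabla^2\ell\preceq2I$, the iterates satisfy
$$|x_{q+1}-x^*|\le\tfrac{15}{16}|x_q-x^*|+\tfrac12|g(x_q)-\nabla\ell(x_q)|.$$
Take root mean squares, perform $C\log(2t)$ steps, and use $\ell(x)-\ell(x^*)\le|x-x^*|^2$.

For maximization, use gradient ascent and change the sign of $|x|^2/8$ in (6). ∎

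For fixed $n$, the optimal rate is therefore $t^{-8/3}$ up to logarithms. This improves on the bound $t^{-2}$ given by accelerated descent on a jointly convex $\mathcal L$.

## Conclusion

When the conditioning is not controlled, the best estimator depends on the number of parameters. For $n\gtrsim t^2$, the analytic estimator is optimal up to logarithms. For smaller $n$, the optimal error after $t$ rounds is $n^{1/6}t^{-4/3}$, and reaching it requires evaluating the loss at perturbed parameters. In neither regime does automatic or implicit differentiation improve the worst-case rate of the analytic estimator.

These are worst-case statements in large inner dimension, and they do not cover solvers that receive a full Hessian at each step. We have not determined the sequential complexity for $t^{1/19}<n<t^2$. We also do not know whether the dependence on $n$ in Proposition 8 is sharp for $k\ge4$.

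## References

- P. Ablin, G. Peyré, T. Moreau. Super-efficiency of automatic differentiation for functions defined as a minimum. ICML, 2020.
- G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
- K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.*, 2022.
- A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.*, 2004.
- J. Bolte, E. Pauwels, C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
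- C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- X. Gonze. Perturbation expansion of variational principles at arbitrary order. *Phys. Rev. A*, 1995.
- A. Griewank, A. Walther. *Evaluating Derivatives*. SIAM, 2008.
- K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.
- H. Lam, H. Li, X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Oper. Res. Lett.*, 2021.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
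- S. Mehmood, P. Ochs. Differentiating the value function by using convex duality. AISTATS, 2021.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
- D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS, 2022.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

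## A Proofs for Section 3

### A.1 Proof of Proposition 3

Work in the linear space $\{(z,d):\sum_jd_j=0\}$, with squared norm $|z|^2+\frac1N\sum_j|d_j|^2$. The feasible set $Y$ lies in a ball of radius $\sqrt5$. Write $\Phi=\Phi_0+\Psi$, where $\Phi_0(z,d)=\mathcal L(z,0)$. A gradient of $\Phi_0$ costs one query. A gradient of $\Psi$ costs $N+1$ non-adaptive queries.

**Smoothness of $\Psi$.** Let $H_0=\nabla_{zz}\mathcal L(z,0)$ and $H_j=\nabla_{zz}\mathcal L(z+rd_j,h_j)$, so that $\|H_j-H_0\|\le\sqrt5\,r$. In a direction $(a,e)$ with $\sum_je_j=0$, the cross terms cancel and
$$\nabla^2\Psi[(a,e)]=\frac1N\sum_j(H_j-H_0)[a+re_j]+\frac{r^2}N\sum_jH_0[e_j].$$
The absolute value is at most $(\sqrt5\,r+r^2)|(a,e)|^2$. Hence $\nabla\Psi$ is $3r$-Lipschitz on $Y$.

**Proximal steps.** For $|y|\le C$, consider the problem
$$\min_{u\in Y}\ \Phi(u)+3r|u-y|^2.\tag{7}$$
By the first-order optimality conditions, its solution is the fixed point of
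$$\mathcal T(u)=\operatorname*{arg\,min}_{u'\in Y}\ \Phi_0(u')+\langle\nabla\Psi(u),u'\rangle+3r|u'-y|^2.$$
This last objective is $6r$-strongly convex, so $\mathcal T$ is a $\frac12$-contraction.

Restarting the method in (3) every $Cr^{-1/2}$ steps halves the distance to $\mathcal T(u)$ at each restart. We can thus evaluate $\mathcal T(u)$ within $t^{-4}$ using one gradient of $\Psi$ and $O(r^{-1/2}\log t)$ gradients of $\Phi_0$. After $O(\log t)$ such evaluations, we have a point of $Y$ within $3t^{-4}$ of the solution of (7).

Since $\nabla_z\mathcal L$ vanishes at $z^*(x)$, we have $|\nabla_z\mathcal L|\le3$ on $K$. The objective of (7) is therefore $C$-Lipschitz on $Y$, and our point has gap $\eta\le Ct^{-4}$ in (7).

**Acceleration.** We use Proposition 2 of Schmidt, Le Roux and Bach (2011), with zero smooth part and parameter $6r$. It gives the following statement. Start at $y_0=u_0\in Y$. Let $u_i$ solve (7) at $y_{i-1}$ with gap at most $\eta$, and set $y_i=u_i+\frac{i-1}{i+2}(u_i-u_{i-1})$. Then
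$$\Phi(u_T)-\min_Y\Phi\le C\big(r|u_0-u^*|^2/T^2+T^2\eta\big).$$
The points $y_i$ are bounded because $Y$ is. With $T=\lceil\sqrt r\,t\rceil$, the gap is at most $Ct^{-2}$.

In total we evaluate $\mathcal T$ at $O(\sqrt r\,t\log t)$ points. Each evaluation takes $O(\lceil N/B\rceil+r^{-1/2}\log t)$ rounds. ∎

### A.2 Proof of Proposition 4

**Average curvature.** Replacing $\mathcal L$ by $F$ changes (5) by a constant. At $(z^*(0),0)$, both $F$ and $\nabla F$ vanish, and (2) gives $\nabla^2F[(J^{*\top}u_j,u_j)]=0$. By Taylor's formula, the modified objective is at most $C\delta^3$ at the feasible point $z=z^*(0)$, $d_j=J^{*\top}u_j$. Since $t^{-2}=\delta^3$, it is also at most $C\delta^3$ at the computed point.

All its terms are nonnegative, so $F(z,0)\le a\delta^3$ for a universal constant $a$. Expanding the other terms around $(z,0)$, the linear parts cancel and we obtain
$$\frac1p\sum_{j=1}^p\nabla^2F(z,0)[Pu_j]\le C\delta.\tag{8}$$

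**Slope and curvature.** For a unit vector $\zeta\in\mathbb R^{m+n}$, put $\alpha=|\langle\nabla F(z,0),\zeta\rangle|$ and $q=\nabla^2F(z,0)[\zeta]$. For $0<\varrho\le\delta$, both points $(z,0)\pm\varrho\zeta$ lie in $K$. Nonnegativity of $F$ gives
$$0\le a\delta^3-\alpha\varrho+\tfrac12q\varrho^2+\tfrac23\varrho^3,\qquad\text{hence}\qquad\alpha\le\frac{(a+1)\delta^3}\varrho+\frac{q\varrho}2.$$
Taking $\varrho=\delta$ shows that $q\ge-2(a+1)\delta$. Set $C_0=2a+3$, so that $\tilde q=q+C_0\delta\ge\delta$. We may now take $\varrho=\sqrt{\delta^3/\tilde q}\le\delta$, which gives $\alpha^2\le C\delta^3\tilde q$.

Thus $H=\nabla^2F(z,0)+C_0\delta I$ is positive definite, and
$$\langle\nabla F(z,0),\zeta\rangle^2\le C\delta^3H[\zeta]\quad\text{for all }\zeta .$$
Finally, $M_V=P^\top HP$, and $\langle\nabla F(z,0),Pu\rangle=\langle g_V-g^*,u\rangle$ for $u\in V$. The trace bound follows from (8) and $|Pu_j|^2\le2$. ∎

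### A.3 Proof of Proposition 5

**Control variate.** Take $V=\mathbb R^n$ in Proposition 4, and form the known polynomial
$$\pi(h)=\mathcal L(z,0)+\langle g_V,h\rangle+\tfrac12S_V[h].$$
Let $\tau$ be the second-order Taylor polynomial of $\ell$ at $0$. For the analysis, set $\tilde\ell(h)=\tau(h)+\kappa(4|h|)(\ell-\tau)(h)$. This function is defined on $\mathbb R^n$, has a $C$-Lipschitz Hessian, and equals $\ell$ for $|h|\le1/4$. Proposition 4 gives
$$|\tilde\ell(h)-\pi(h)|\le C\big(\delta^3+\sqrt n\,\delta^2|h|+n\delta|h|^2+|h|^3\big).$$
Therefore $f(\xi)=\delta^{-3}(\tilde\ell-\pi)(\lambda\xi/\sqrt n)$ satisfies
$$|f(\xi)|\le Cn^2\big(1+|\xi|/\sqrt n\big)^3.\tag{9}$$
Fix a universal $C_1$ such that $|f(\xi)|\le C_1n^2$ for $|\xi|\le2\sqrt n$.

**The estimator.** Draw $N=n^6$ independent standard Gaussian vectors $\xi_j\in\mathbb R^n$, and let $\mathcal I=\{j:|\xi_j|\le2\sqrt n\}$. Unless $\mathcal I$ is empty, apply Proposition 3 to the points $h_j=\lambda\xi_j/\sqrt n$, $j\in\mathcal I$. Use $r=2\lambda\le1/4$ and the largest allowed set $D$.

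The minimum of $\Phi$ is the average of the values $\ell(h_j)$. Indeed, take for $z$ the average of the $z^*(h_j)$. Then $d_j=(z^*(h_j)-z)/r$ is feasible by H2. Evaluating the terms of $\Phi$ at the computed point thus gives numbers $\ell_j\ge\ell(h_j)$ with
$$\sum_{j\in\mathcal I}\big(\ell_j-\ell(h_j)\big)\le CN\delta^3.$$
Define
$$f_j=\min\big(C_1n^2,\ \delta^{-3}(\ell_j-\pi(h_j))\big),\qquad Z(\xi)=\xi\xi^\top-I,\qquad\widehat S=S_V+\frac\lambda N\sum_{j\in\mathcal I}f_jZ(\xi_j).$$
We bound its four sources of error.

**Smoothing.** Gaussian integration by parts gives $\mathbb E[fZ]=\mathbb E\nabla^2f$. Since $\lambda^3=n\delta^3$,
$$S_V+\lambda\,\mathbb E[fZ]=\mathbb E\,\nabla^2\tilde\ell(\lambda\xi/\sqrt n).$$
The right-hand side is within $C\lambda$ of $S^*$.

**Truncation.** By (9), $\mathbb E[f^2\|Z\|_F^2]\le Cn^6$. Also $\mathbb P(|\xi|>2\sqrt n)\le e^{-n/2}$. By Cauchy-Schwarz,
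$$\big\|\mathbb E[fZ\,\mathbf 1_{|\xi|>2\sqrt n}]\big\|\le Cn^3e^{-n/4}\le C.$$

**Sampling.** The matrix $\frac1N\sum_{j\in\mathcal I}f(\xi_j)Z(\xi_j)$ is an average of $N$ independent terms. Its variance in Frobenius norm is at most $Cn^6/N=C$.

**Solver errors.** Put $e_j=f_j-f(\xi_j)$ for $j\in\mathcal I$, and $e_j=0$ otherwise. These numbers may depend on all the samples, but they always satisfy
$$0\le e_j\le2C_1n^2\le CN/n,\qquad\sum_je_j\le CN.$$
So $e$ is $CN/n$ times a convex combination of indicators of sets with at most $n$ elements. It follows that
$$\Big\|\frac1N\sum_je_jZ(\xi_j)\Big\|\le C+\frac Cn\max_{|\mathcal J|=n}\Big\|\sum_{j\in\mathcal J}\xi_j\xi_j^\top\Big\|.$$
An $n\times n$ standard Gaussian matrix has norm larger than $2\sqrt n+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). A union bound over at most $N^n$ sets $\mathcal J$ shows that the maximum has expectation at most $Cn\log(2n)$.

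The last three errors enter $\widehat S$ multiplied by $\lambda$. Adding the four bounds gives $\mathbb E\|\widehat S-S^*\|\le C\lambda\log(2n)$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 6

All limits are in probability as $m\to\infty$.

**The triple.** Let $W$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/m$. Let $e$ be a fixed unit vector. We use two classical facts (see Anderson, Guionnet and Zeitouni, 2010): $\|W\|\to2$, and the spectral measure of $W$ at $e$ converges weakly to the semicircle law on $[-2,2]$.

The orthonormal polynomials of this law satisfy
$$U_0=1,\quad U_1(u)=u,\quad uU_j=U_{j-1}+U_{j+1},\qquad\sum_{j\ge0}\rho^jU_j(u)=\frac1{1-\rho u+\rho^2}.$$
The vectors $a_j=U_j(W)e$ are therefore asymptotically orthonormal. Set $\rho=1-1/(2t)$, $\gamma=\frac12\sqrt{1-\rho^2}$, and
$$A=\frac{(1+\rho^2)I-\rho W}{10},\qquad b=\frac{\gamma e}{10},\qquad w_0=\frac1{\sqrt t}\sum_{j=t}^{2t-1}a_j .$$
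The spectrum of $A$ lies within $o(1)$ of $[1/(40t^2),\,2/5]$. The generating function gives $|\bar z|\to1/2$ and
$$\langle w_0,\bar z\rangle\to\frac\gamma{\sqrt t}\sum_{j=t}^{2t-1}\rho^j\ge\gamma\sqrt t\,\rho^{2t}\ge\frac1{8\sqrt2}>\frac1{12}.$$
Since $|w_0|\to1$, the choice $w=w_0/\langle w_0,\bar z\rangle$ gives the first claim.

**Conditioning.** Products by $A$ and by $W$ carry the same information. Put $\mathcal S_0=\{0\}$, $\mathcal U_0=\mathbb Re$, and
$$\mathcal S_i=\mathcal U_{i-1}+\operatorname{span}\{\text{vectors of round }i\},\qquad\mathcal U_i=\mathcal S_i+W\mathcal S_i .$$
The dimensions of these spaces are bounded independently of $m$. Let $\mathcal H_i$ be the history consisting of the random seed and the restriction of $W$ to $\mathcal S_i$. Then $\mathcal S_i$ is determined by $\mathcal H_{i-1}$.

Given $\mathcal H_i$, the compression of $W$ to $\mathcal S_i^\perp$ is a GOE matrix with unchanged entry variances. This follows by induction on $i$, because the blocks of a GOE matrix in a fixed orthogonal decomposition are independent.

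**Induction.** We show that, for each fixed $j$,
$$\Pi_{\mathcal S_i}a_j\to0\ \text{ if }j\ge i,\qquad\Pi_{\mathcal U_i}a_j\to0\ \text{ if }j\ge i+1.\tag{10}$$
This holds for $i=0$ by asymptotic orthogonality. Assume it for $i-1$.

Given $\mathcal H_{i-1}$, the law of $W$ is invariant under conjugation by orthogonal maps that fix $\mathcal U_{i-1}$ pointwise. These maps fix $e$. So the component of $a_j$ orthogonal to $\mathcal U_{i-1}$ has a rotationally invariant conditional law, and its norm is bounded in probability. Its projection on $\mathcal S_i$ tends to $0$, because $\mathcal S_i$ is determined by $\mathcal H_{i-1}$ and has bounded dimension. For $j\ge i$, the component of $a_j$ in $\mathcal U_{i-1}$ also tends to $0$. This proves the first half of (10).

Let $\mathcal N=\mathcal S_i\cap\mathcal S_{i-1}^\perp$ and $X=\Pi_{\mathcal S_i^\perp}W|_{\mathcal N}$. Since $W\mathcal S_{i-1}\subset\mathcal S_i$, we have $\mathcal U_i=\mathcal S_i\oplus\operatorname{range}X$. Given $\mathcal H_{i-1}$, the matrix $X$ has independent centered Gaussian entries of variance $1/m$, with $m-O(1)$ rows and $O(1)$ columns. Hence $X^\top X-I\to0$. For $j\ge i+1$, the first half of (10) gives
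$$X^\top a_j=\Pi_{\mathcal N}(a_{j-1}+a_{j+1})-\Pi_{\mathcal N}W\Pi_{\mathcal S_i}a_j\to0.$$
So the projection of $a_j$ on the range of $X$ tends to $0$, which proves the second half.

Taking $i=t$ in (10) gives $\Pi_{\mathcal S_t}w\to0$. ∎

### B.2 Proof of Proposition 7

**Construction.** Let
$$\Gamma_1=s^2(y^2-2y),\qquad\Gamma_2=\Gamma_1\,\kappa(s/\sigma)\,\kappa(y/\sigma).$$
Rescaling both variables by $\sigma$ shows that $\|\nabla^j\Gamma_2\|\le C\sigma^{3-j}$ for $0\le j\le k$. In particular, $|\partial_y^2\Gamma_2|\le C_2\sigma$ for a universal $C_2$.

Fix a smooth even convex function $\psi$ that vanishes on $[-\frac12,\frac12]$, satisfies $\psi''\ge C_2$ on $[1,2]$, and is affine on $[3,\infty)$. Set
$$\Gamma_3=\sigma^3\psi(y/\sigma)\,\kappa(4y),\qquad\Gamma_4=\sigma s\,\big(1-\kappa(4y)\big),\qquad\Gamma=\Gamma_1-\Gamma_2+\Gamma_3+\theta\Gamma_4 .$$
Finally, with $\beta(x)=\kappa(2|x|/r)^2$, define
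$$G_\theta(y,x)=r^{k-2}\,\beta(x)\,\Gamma(y,\langle v,x\rangle).$$

**Properties 1 and 4.** The function $\beta$ is even, equals $1$ near $0$, and vanishes for $|x|\ge r$. When $|y|\le\sigma/2$ and $|s|\le\sigma$, we have $\Gamma_1=\Gamma_2$ and $\Gamma_3=\Gamma_4=0$. This gives property 1. For $y\ge1/2$,
$$\Gamma=s^2(y^2-2y)+\theta\sigma s.$$
This gives property 4, because $r^{k-2}\sigma=\mu/\sigma$.

**Property 2.** It suffices to consider $|s|\le r$. For $3\le j\le k$ we have $\sigma^{3-j}\le r^{2-j}$. Indeed, this holds for $j=3$ and $j=k$, and the logarithms of both sides are affine in $j$. For $j\le2$ we have $\sigma^{3-j}\le4r^{2-j}$, since $\sigma\le2r$.

For $|y|\le1/4$, $\Gamma_3$ equals $\sigma^3\psi(y/\sigma)$. For $|y|\ge1/4\ge3\sigma$, it is $\kappa(4y)$ times an affine function of $|y|$ with coefficients $O(\sigma^2)$. So $|\Gamma_3|\le C\sigma^2$, and its $j$-th derivative is $O(\sigma^{3-j})$ for $j\ge1$.

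The $j$-th derivatives of $\Gamma_1$ and $\Gamma_4$ are $O(r^{2-j})$ by direct differentiation. Altogether,
$$\|\nabla^j\Gamma\|\le Cr^{2-j}\qquad(0\le j\le k).$$
Also $\|\nabla^j\beta\|\le Cr^{-j}$, with constants independent of $n$. Leibniz's rule gives $\|\nabla^jG_\theta\|\le Cr^{k-j}\le C$.

**Property 3.** We first check that $\partial_y^2(\Gamma_3-\Gamma_2)\ge-C\sigma^2$.

- For $|y|\le\sigma$, $\Gamma_3$ is convex and $\partial_y^2\Gamma_2=2s^2\kappa(s/\sigma)\le8\sigma^2$.
- For $\sigma\le|y|\le2\sigma$, we have $\partial_y^2\Gamma_3\ge C_2\sigma\ge\partial_y^2\Gamma_2$.
- For $2\sigma\le|y|\le1/4$, $\Gamma_2$ vanishes and $\Gamma_3$ is convex.
- For $|y|\ge1/4$, $\Gamma_2$ vanishes and $|\partial_y^2\Gamma_3|\le C\sigma^2$.

Moreover, $\partial_y^2\Gamma_1=2s^2$ and $|\partial_y^2\Gamma_4|\le C\sigma|s|\le s^2+C\sigma^2$. This proves the first of the following bounds, and the other two hold term by term:
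$$\partial_y^2\Gamma\ge s^2-C\sigma^2,\qquad|\partial_y\Gamma|\le C(s^2+\sigma^2),\qquad|\partial_s\partial_y\Gamma|\le C(|s|+\sigma).$$

Put $\omega=r^{k-2}\beta(x)(s^2+\sigma^2)$. We have $|\nabla\beta|\le C\sqrt\beta/r$, and $|s|+\sigma\le3r$ on the support of $\beta$. Hence
$$\partial_y^2G_\theta\ge\omega-C\mu,\qquad|\nabla_x\partial_yG_\theta|\le C\sqrt\omega,\qquad\|\nabla_{xx}G_\theta\|\le C.$$
For any direction $(\eta,h)\in\mathbb R\times\mathbb R^n$, it follows that
$$\nabla^2G_\theta[(\eta,h)]\ge(\omega-C\mu)\eta^2-C\sqrt\omega\,|\eta||h|-C|h|^2\ge-C\big(\mu\eta^2+|h|^2\big).$$
This is property 3. ∎
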